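# Limits of Clustering in Causal Effect Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering of a causal graph is identification invariant if it changes the identifiability of none of the causal effects of interest. Earlier work gives sufficient conditions for invariance and algorithms that find clusters satisfying them. We determine the complexity of finding an invariant clustering with the fewest clusters. For one treatment and one outcome, a clustering with two clusters can be found in polynomial time whenever it exists. When three clusters suffice, it is NP-hard to find an invariant clustering with any fixed number of clusters. In graphs with $n$ vertices, the minimum is NP-hard to approximate within $n^{1-\varepsilon}$, even if arbitrary identifying functionals of the cluster variables are allowed. When all effects among a given set of variables must be preserved, the problem is $\Sigma_2^p$-complete. It is then $\Sigma_2^p$-hard even to distinguish four clusters from $n^\delta$ clusters, for a constant $\delta>0$.

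## 1 Introduction

The familiar ways of identifying a causal effect treat covariates in groups. The back-door formula uses one set of confounders and the front-door formula one set of mediators, however many variables these sets contain. Clustering extends this idea to general causal graphs. Each group of covariates is replaced by one vertex, and identification is carried out in the smaller graph.

Clustering can only lose identifiability. If the clustered graph is acyclic, an effect that is identifiable there is identifiable in the original graph (Anand et al., 2023), but the converse may fail. Tikka et al. (2023) proved the converse for certain transit clusters, and Tabell et al. (2026b) extended the approach to data fusion. Nykänen et al. (2026) introduced coherent clusters and gave three sufficient conditions for *universal identification invariance*, which requires every effect not involving the cluster to keep its status. Their guiding principle is that a causal model should be "as coarse as possible but not coarser".

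Several algorithms work towards this principle. Transit clusters can be listed with polynomial delay (Tikka et al., 2023), and conduits in polynomial time (Tabell et al., 2026a). Xia and Bareinboim (2024) find a clustering that answers given queries and cannot be coarsened further. None of these methods guarantees a result close to the smallest possible. Zeng et al. (2025) prove NP-hardness for a different summarization problem, which concerns conditional independences.

In this paper we ask whether the principle can be followed efficiently, at least approximately. We optimize over all invariant clusterings and obtain three main results.

1. For one treatment and one outcome, the problem is tractable for two clusters and NP-complete for every larger number. Even if three clusters are known to suffice, finding a solution with any fixed number of clusters is NP-hard (Theorem 7).
2. The minimum cannot be efficiently approximated within $n^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$. This remains true if covariates may be discarded and any functional of the cluster variables may be used (Theorem 10 and Corollary 11).
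3. For universal invariance with arbitrarily many variables of interest, it is $\Sigma_2^p$-hard to distinguish four clusters from polynomially many (Theorem 12). Thus even polynomially many calls to a satisfiability solver do not suffice, unless the polynomial hierarchy collapses.

Section 2 fixes notation. Section 3 defines the problem and shows what can be done efficiently. Section 4 presents the main results, Section 5 gives an example, and Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Definitions

A causal graph $\mathcal G$ has a set $V$ of $n$ observed vertices, directed edges that form no cycle, and bidirected arcs. An arc $u\leftrightarrow v$ stands for an unobserved parent of $u$ and $v$. We consider recursive structural causal models with independent unobserved variables, finite state spaces and $p(x_V)>0$. A structural function may ignore some of its arguments. For disjoint $A,B\subseteq V$, the effect $p(x_A\mid \mathrm{do}(x_B))$ is *identifiable* if any two models with graph $\mathcal G$ that agree on $p(x_V)$ also agree on the effect.

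A nonempty set $S\subseteq V$ is *c-connected* if any two of its vertices are joined by a bidirected path inside $S$. The maximal c-connected sets are the *c-components*. We write $\mathrm{An}(A;B)$ for the set of vertices with a directed path to $A$ that avoids $B$. Paths of length zero are allowed.

**Definition 1 (Hedge).** A hedge for $p(x_A\mid \mathrm{do}(x_B))$ is a pair $(D,S)$ of c-connected sets with $D\subseteq S$ such that

1. $D\subseteq \mathrm{An}(A;B)$,
2. $S\cap B\ne\emptyset$, and
3. every vertex of $S$ has a directed path to $D$ inside $S$.

This is the vertex-set form of the usual definition. The two c-forests of a usual hedge have vertex sets with these properties. Conversely, we obtain two $D$-rooted c-forests by keeping the bidirected arcs and, for each vertex of $S\setminus D$, the first edge of a shortest path to $D$ inside $S$.

**Proposition 2 (Shpitser and Pearl, 2006; Shpitser, 2023).** *A causal effect is identifiable if and only if it has no hedge. This can be decided in polynomial time.*

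We often use two consequences of Definition 1: every vertex of $S$ has a bidirected neighbor in $S$, and every vertex of $S\setminus D$ has a child in $S$.

## 3 Coarsest Clusterings in Causal Graphs

Fix a set $W\subseteq V$ of *variables of interest*. The other vertices are *covariates*.

**Definition 3 (Clustering).** A clustering is a partition $\mathcal T$ of $V\setminus W$. The clustered graph $\mathcal G/\mathcal T$ is obtained by contracting each cluster to one vertex and deleting loops and repeated edges. The clustering is *admissible* if $\mathcal G/\mathcal T$ has no directed cycle.

We write $[v]$ for the vertex of $\mathcal G/\mathcal T$ that contains $v$.

**Definition 4 (Clustering number).** An admissible clustering $\mathcal T$ is *invariant* if, for all disjoint $A,B\subseteq W$, the effect $p(x_A\mid \mathrm{do}(x_B))$ is identifiable in $\mathcal G/\mathcal T$ exactly when it is identifiable in $\mathcal G$. The *clustering number* $\kappa(\mathcal G,W)$ is the least number of clusters in an invariant clustering.

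The partition into singletons is always invariant. For a single cluster, Definition 4 gives the universal identification invariance of Nykänen et al. (2026). If $W=\{a,b\}$ and $b$ is an ancestor of $a$, only $p(x_a\mid \mathrm{do}(x_b))$ matters, because the other effects are identifiable after every admissible clustering.

The next lemma is the hedge form of the known fact that clustering cannot create identifiability (Anand et al., 2023; Nykänen et al., 2026). The proofs of this section are in Appendix A.

**Lemma 5.** *Let $\mathcal T$ and $\mathcal T'$ be admissible, with $\mathcal T'$ coarser than $\mathcal T$. An effect that has a hedge in $\mathcal G/\mathcal T$ also has one in $\mathcal G/\mathcal T'$.*

Three forms of the problem have simple solutions.

**Proposition 6.**

(i) *If an invariant clustering has a strictly coarser invariant clustering, then two of its clusters can be merged without losing invariance. Hence, for fixed $|W|$, an invariant clustering that cannot be coarsened can be found in polynomial time.*

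(ii) *For fixed $|W|$, one can find an invariant clustering with at most two clusters, or decide that none exists, in polynomial time.*

(iii) *If the c-components meeting $W$ contain $s$ vertices in total, an invariant clustering with at most $2^s+s$ clusters can be found in polynomial time.*

Part (i) is close to the procedure of Xia and Bareinboim (2024). It gives a local optimum, which can be far from the global one, as Section 5 shows.

## 4 Complexity of Coarsest Clusterings

This section states the main results and describes the graphs used to prove them. The proofs are in Appendix B, and the cited results from complexity theory are stated in Appendix C. We first show that Proposition 6(ii) does not extend to three clusters, even approximately.

**Theorem 7.** *Let $W=\{a,b\}$, and consider graphs in which $b$ is the only observed parent of $a$ and $p(x_a\mid \mathrm{do}(x_b))$ is identifiable.*

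(i) *For every fixed $k\ge3$, it is NP-hard to distinguish $\kappa\le3$ from $\kappa>k$. In particular, deciding whether $\kappa\le k$ is NP-complete.*

(ii) *For every $\varepsilon>0$, no polynomial-time algorithm distinguishes $\kappa\le4$ from $\kappa\ge 2^{(\log n)^{1-\varepsilon}}$, unless every problem in NP can be solved in quasi-polynomial time.*

The analogue of part (i) for graph coloring was obtained only recently (OpenAI, 2026). Our proof does not use that result.

We reduce from label cover. An instance consists of a bipartite graph on a set of variables, labels $1,\dots,L$, and a map $\pi_e$ from labels to labels for each edge $e=(u,v)$. There is at least one edge. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$.

The causal graph contains $a$, $b$ and a covariate $c$, with
$$b\to a,\qquad b\leftrightarrow c\leftrightarrow a .$$
Every other vertex is a *token* or a *spacer*. A token carries a pair $(u,\alpha)$ of a variable and a label. Any two tokens with the same pair are joined by a bidirected arc, and every spacer is joined to $c$ by a bidirected arc. The directed edges are arranged in two kinds of gadgets, each with its own tokens and spacers.

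- The *test* for $e=(u,v)$ has spacers $s_0,\dots,s_L$ and edges $c\to s_0$ and $s_L\to b$. For each label $\beta$, two directed paths lead from $s_{\beta-1}$ to $s_\beta$. The interior of the first is one token $(v,\beta)$. The interior of the second consists of one token $(u,\alpha)$ for each $\alpha\in\pi_e^{-1}(\beta)$. If there is no such $\alpha$, the second path is a single edge.
- The *counter* for a variable $u$ and a nonempty label set $N=\{\alpha_1,\dots,\alpha_j\}$ is a path
$$o_1\to s_1\to o_2\to s_2\to\dots\to o_j\to s_j\to b,$$
where $o_i$ is a token $(u,\alpha_i)$ and $s_i$ is a spacer.

The graph $\mathcal G_3(k)$ contains all tests, and a counter for every $u$ and every $N$ with $|N|\le k+1$. The graph $\mathcal G_4$ contains all tests, and for every $u$ the counter with $N=\{1,\dots,L\}$. In $\mathcal G_4$, every spacer of a counter is also a parent of $b$.

**Lemma 8.** *The effect $p(x_a\mid \mathrm{do}(x_b))$ is identifiable in both graphs. Moreover:*

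(i) *If some labeling satisfies every edge, then $\mathcal G_3(k)$ has clustering number at most $3$ and $\mathcal G_4$ has clustering number at most $4$.*

(ii) *If $\mathcal G_3(k)$ or $\mathcal G_4$ has clustering number at most $k$, then some labeling satisfies at least a fraction $k^{-2}$ of the edges.*

Identification requires every directed path from $c$ to $b$ to be cut at a token. The tests force the labels of these tokens to match, and the counters require a separate cluster for each label used at the same variable.

One might hope that the difficulty comes from the clustered graph, and that it disappears if cycles are allowed (Yvernes et al., 2025) or if another calculus is used. To address this, we introduce a notion that does not refer to the clustered graph.

**Definition 9 (Sufficiency).** Suppose that $p(x_a\mid \mathrm{do}(x_b))$ is identifiable in $\mathcal G$. A collection $\mathcal T$ of disjoint sets of covariates is *sufficient* if two models with graph $\mathcal G$ have the same effect whenever their distributions of $(X_a,X_b,(X_T)_{T\in\mathcal T})$ agree up to a relabeling of the values of each $X_T$. Let $\sigma(\mathcal G)$ be the least size of a sufficient collection.

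The collection need not cover all covariates. It is sufficient whenever some identifying functional is built from probabilities of $x_a$, $x_b$ and the $x_T$ by sums and arithmetic operations, since such a functional is unaffected by relabeling. An invariant clustering is also sufficient, because a model for $\mathcal G$ gives a model for $\mathcal G/\mathcal T$ under any relabeling. Thus $\sigma\le\kappa$.

For a simple undirected graph $H$, define $\mathcal G_H$ as follows. It contains $a$, $b$ and three covariates for each vertex $i$ of $H$, with
$$c_i\to z_i\to b\to y_i\to a,\qquad b\leftrightarrow c_i\leftrightarrow y_i .$$
For each edge $ij$ of $H$, we add $z_i\leftrightarrow y_j$ and $z_j\leftrightarrow y_i$. Each set $\{c_i,z_i,b,y_i\}$ induces the napkin graph (Pearl and Mackenzie, 2018). Let $\chi$ denote the chromatic number.

**Theorem 10.** *The effect $p(x_a\mid \mathrm{do}(x_b))$ is identifiable in $\mathcal G_H$, and*
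$$\chi(H)-1\ \le\ \sigma(\mathcal G_H)\ \le\ \kappa(\mathcal G_H,\{a,b\})\ =\ 3\chi(H).$$

**Corollary 11.** *For every $\varepsilon>0$, both $\kappa$ and $\sigma$ are NP-hard to approximate within a factor $n^{1-\varepsilon}$, even for one treatment and one outcome.*

Leaving the graph unclustered already gives the factor $n$, so the exponent is optimal. Theorem 10 also has a consequence that needs no complexity assumption. Taking $H$ complete shows that no finite list of formulas, each with a fixed number of covariate sets, covers all identifiable effects.

Finally, we let $W$ be part of the input, so that exponentially many effects must be preserved at once.

**Theorem 12.** *There is a constant $\delta>0$ such that it is $\Sigma_2^p$-hard to distinguish $\kappa(\mathcal G,W)\le4$ from $\kappa(\mathcal G,W)\ge n^\delta$. For every fixed $k\ge4$, deciding whether $\kappa(\mathcal G,W)\le k$ is $\Sigma_2^p$-complete.*

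The reason is that invariance can express the coloring of any hypergraph whose edges have short certificates. Let $\psi$ be a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_N$ and possibly others. A set $J\subseteq\{1,\dots,N\}$ is an *edge* if $\psi$ has a satisfying assignment in which $\xi_i$ is true exactly for $i\in J$. Assume that every edge has at least two elements. Let $\chi(\psi)$ be the least number of colors in a coloring of $\{1,\dots,N\}$ with no monochromatic edge.

**Lemma 13.** *From $\psi$ one can construct $\mathcal G$ and $W$ in polynomial time such that*
$$\chi(\psi)\le\kappa(\mathcal G,W)\le\chi(\psi)+2 .$$

We create the gap in $\chi(\psi)$ with a code that can be list decoded from erasures. The idea of using pseudorandom objects to obtain gaps for $\Sigma_2^p$ minimization problems is due to Umans (1999).

## 5 Demonstration

We show that a sequence of safe merges can end far from the optimum. For $m\ge2$, let $H$ have vertices $1,\dots,m$ and $1',\dots,m'$, with an edge $ij'$ whenever $i\ne j$. Then $\mathcal G_H$ has $6m$ covariates.

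Since $H$ is bipartite, its two sides give an optimal clustering with six clusters $C_1,Z_1,Y_1,C_2,Z_2,Y_2$. For $\{i,j\}=\{1,2\}$, put
$$f_i=\sum_{x_{C_i}}\frac{p(x_{C_1},x_{Z_1},x_{C_2},x_{Z_2},x_b,x_{Y_i})}{p(x_{Z_i}\mid x_{C_i})},
\qquad
g_i=\sum_{x_{Z_j}}p(x_{Z_j}\mid x_{C_j})\,\frac{f_i}{\sum_{x_{Y_i}}f_i}.$$
The c-component factorization gives $g_i=p(x_{Y_i}\mid \mathrm{do}(x_b))$, whatever the values of $x_{Z_i}$ and $x_{C_j}$. Hence
$$p(x_a\mid \mathrm{do}(x_b))=\sum_{x_{Y_1},x_{Y_2}}p(x_a\mid x_{Y_1},x_{Y_2})\,g_1g_2 .$$
Each of the six clusters has several members with bidirected arcs leaving it. None is therefore plain, c-coherent or c-isolated in the sense of Nykänen et al. (2026).

Alternatively, we can merge $c_i$ with $c_{i'}$, $z_i$ with $z_{i'}$, and $y_i$ with $y_{i'}$, one pair at a time. The result is $\mathcal G_{K_m}$, where the effect is still identifiable, so every step is invariant. By Theorem 10, none of its $3m$ covariates can be merged further. This procedure stops at $3m$ clusters, although six suffice.

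## 6 Discussion

We have shown that the coarsest invariant model cannot be found efficiently, or even usefully approximated, under standard complexity assumptions. The three main theorems identify different obstacles. In Theorem 7 the obstacle is acyclicity. In Theorem 10 it is the loss of information about which variable in a cluster is which. In Theorem 12 it is the number of effects that must be preserved.

The results support the use of restricted, efficiently detectable classes such as conduits. They also show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure based on a larger class can guarantee a nearly optimal result on all graphs.

These are worst-case statements, and the constructions use large c-components. Proposition 6(iii) shows that large clustering numbers are impossible without them. We have not determined how slowly the number of clusters can grow with $n$ for an efficient algorithm on graphs with $\kappa=3$. We also leave open whether Theorem 12 holds with two or three clusters in place of four.

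## Appendix A. Proofs for Section 3

**Proof of Lemma 5.** Contraction maps c-connected sets to c-connected sets and directed paths to directed walks. The vertices of $B$ are not merged with anything, so a path avoiding $B$ maps to a walk avoiding $B$. The image of a hedge is therefore a hedge. ∎

**Proof of Proposition 6.** (i) Let $\mathcal T'$ be invariant and strictly coarser than the invariant clustering $\mathcal T$. Order $\mathcal G/\mathcal T'$ topologically. Replace each of its clusters by the clusters of $\mathcal T$ inside it, again in topological order. This gives a topological order of $\mathcal G/\mathcal T$ in which some two consecutive clusters lie in one cluster of $\mathcal T'$. Merging them is admissible, and it is invariant by Lemma 5. For fixed $|W|$, each candidate merge can be tested in polynomial time by Proposition 2.

(ii) There is a bounded number of causal graphs $\mathcal K$ on $W\cup\{t_1,t_2\}$. Keep those in which every effect within $W$ that is identifiable in $\mathcal G$ is identifiable. Passing to a subgraph creates no hedge. Hence $\kappa\le2$ exactly when, for some retained $\mathcal K$, the covariates can be assigned to $t_1$ and $t_2$ so that the clustered graph is a subgraph of $\mathcal K$. Each edge or arc of $\mathcal G$ constrains the assignments of at most two covariates. For each $\mathcal K$, this is an instance of 2-SAT.

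(iii) Let $K$ be the union of the c-components meeting $W$. For $v\notin K$, let $E(v)$ be the set of vertices of $K$ reachable from $v$ by a directed path whose other vertices lie outside $K$. Cluster $V\setminus K$ by the value of $E$, and leave the vertices of $K\setminus W$ as singletons.

An edge $v\to v'$ outside $K$ implies $E(v')\subseteq E(v)$. Thus the clusters outside $K$ form no cycle among themselves. Suppose that a directed path in the clustered graph leads from $u\in K$ through such clusters to $u'\in K$. Then $u$ has a child $v\notin K$ with $u'\in E(v)$, so $\mathcal G$ has a path from $u$ to $u'$ with interior outside $K$. It follows that the clustering is admissible and preserves $K\cap\mathrm{An}(A;B)$.

In a hedge $(D,S)$ of the clustered graph, $S$ is c-connected and meets $B$, so $S\subseteq K$. The same pair is then a hedge in $\mathcal G$. ∎

## Appendix B. Proofs for Section 4

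**Proof of Lemma 8.** In both graphs, a hedge has $D=\{a\}$. Its set $S$ contains $c$, the only bidirected neighbor of $a$, and hence a directed path from $c$ to $b$. Such a path passes through a test. It contains a token, because $\pi_e^{-1}(\beta)$ is nonempty for some $\beta$. No token lies in the c-component of $a$, so there is no hedge.

(i) Let $\lambda$ satisfy every edge, and let $Z$ consist of all tokens $(u,\lambda(u))$. A counter contains at most one vertex of $Z$. The test for $(u,v)$ contains exactly two, one on each of the parallel paths belonging to $\beta=\lambda(v)$. Thus no directed path meets $Z$ twice.

Let $T_1$ consist of the proper ancestors of $Z$, and let $T_2$ contain the remaining covariates outside $Z$. Then $T_1,Z,T_2,b,a$ is a topological order of the clustered graph, and $c\in T_1$. In $\mathcal G_3(k)$, every child of a vertex of $T_1$ lies in $T_1\cup Z$.

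In $\mathcal G_4$, move the counter vertices of $T_1$ to a fourth cluster. No directed edge joins that cluster to the rest of $T_1$, so the clustering stays admissible. Again the only child of $T_1$ is $Z$. Empty clusters are omitted.

A hedge in either clustered graph would contain $T_1$, the only bidirected neighbor of $a$, and therefore also $Z$. But $Z$ has no bidirected neighbor. Both clusterings are invariant.

(ii) Fix an invariant clustering with at most $k$ clusters.

*Step 1: removing layers.* We remove vertices from the clustered graph as in the ID algorithm of Shpitser and Pearl (2006). As long as $[c]$ remains, we apply the following rule to the remaining graph.

- If it is not c-connected, remove everything outside the c-component of $a$. Call this a *detached* layer.
- Otherwise, remove all vertices with no directed path to $a$.

Neither move removes $a$ or $b$, because $b\leftrightarrow[c]\leftrightarrow a$ and $b\to a$. Each move removes something, since otherwise $\{a\}$ and the remaining vertex set would form a hedge. The process therefore ends by removing $[c]$.

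Regard the layers $R_1,\dots,R_r$ as subsets of $V$. If $R_i$ consists of $k_i$ clusters, then $\sum_i k_i\le k$. A vertex is *cut at time $i$* if it lies in $R_i$ and this layer is detached. Only tokens can be cut, because $c\leftrightarrow a$ and every spacer is adjacent to $c$. We claim:

> $(\ast)$ A directed path to $b$ that meets $R_1\cup\dots\cup R_i$ contains a vertex cut at time at most $i$.

Indeed, consider the earliest layer that meets the path, and the last vertex of the path in that layer. Its successor is still present after the layer is removed. A layer removed by the second move has no directed edge into the remaining graph, so this layer is detached.

*Step 2: few labels are chosen.* Say that $(u,\alpha)$ is *chosen at time $i$* if one of its tokens is cut at that time. All its tokens that are still present are then cut together, since they are joined by bidirected arcs. In particular, a pair is chosen at most once.

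At most $k_i$ labels of a variable $u$ are chosen at time $i$. Otherwise, take a set $N$ of $k_i+1$ such labels.

In $\mathcal G_3(k)$, the counter for $u$ and $N$ has no vertex cut before time $i$. By $(\ast)$, all its vertices are present just before time $i$. In $\mathcal G_4$, apply $(\ast)$ to each path $o\to s\to b$ in the counter for $u$, where $o$ is a token with label in $N$. These tokens too are present just before time $i$.

In either graph, one counter therefore has $k_i+1$ tokens in $R_i$. Two of them share a cluster. A spacer lies between them on the counter, and it is outside $R_i$. This produces a directed cycle in the clustered graph, a contradiction. Summing over $i$ shows that each variable has at most $k$ chosen labels.

*Step 3: the chosen labels match.* Since $c\in R_r$, statement $(\ast)$ shows that every directed path from $c$ to $b$ contains a cut vertex. In the test for $e=(u,v)$, there must thus be a label $\beta$ for which both parallel paths contain cut vertices. Hence $(v,\beta)$ is chosen, and so is some $(u,\alpha)$ with $\pi_e(\alpha)=\beta$.

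Give each variable one of its chosen labels, uniformly and independently, or an arbitrary label if it has none. Every edge is satisfied with probability at least $k^{-2}$, so some labeling satisfies at least this fraction. ∎

**Proof of Theorem 7.** (i) Apply Proposition 14 with a constant $\ell$ such that $2^{-\gamma\ell}<k^{-2}$. The number of labels is constant, so $\mathcal G_3(k)$ has polynomial size. By Lemma 8, its clustering number is at most $3$ for a satisfiable formula and greater than $k$ otherwise. Membership in NP follows from Proposition 2.

(ii) Choose an integer $C$ with $(C+1)(1-\varepsilon)<C$. For a formula of size $m$, take $\ell=\lceil(\log m)^C\rceil$. The graph $\mathcal G_4$ is constructed in quasi-polynomial time, and $\log n=O((\log m)^{C+1})$. For a satisfiable formula, $\kappa\le4$. Otherwise Lemma 8 gives $\kappa\ge2^{\gamma\ell/2}$, which exceeds $2^{(\log n)^{1-\varepsilon}}$ for large $m$. ∎

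**Proof of Theorem 10.** *Identifiability.* The set $\mathrm{An}(\{a\};\{b\})$ consists of $a$ and the $y_i$, and contains no bidirected arc. Since $a$ has no bidirected neighbor, a hedge must have $D=\{y_i\}$ for some $i$. Its set $S$ contains only ancestors of $y_i$, and so no other $y_j$. Then $z_i\notin S$, as it has no bidirected neighbor in $S$. Next $c_i\notin S$, as it has no child in $S$. The vertex $y_i$ is now connected by bidirected paths in $S$ only to vertices $z_j$, and not to $b$. Thus there is no hedge.

*The value of $\kappa$.* Given a proper coloring of $H$, cluster the $c_i$, the $z_i$ and the $y_i$ separately by color. The clustered graph is $\mathcal G_{H'}$ for a simple graph $H'$ on the colors. Hence $\kappa\le3\chi(H)$.

Conversely, consider an invariant clustering. No cluster contains a vertex $y_i$ together with some $c_j$ or $z_j$, since this would create a cycle through $b$. If $[c_i]=[z_j]$, then $D=\{[y_i]\}$ and $S=\{[y_i],b,[c_i]\}$ form a hedge. The three types of covariates therefore lie in different clusters.

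Now let $ij$ be an edge of $H$. Each of the following merges gives a hedge with $D=\{[y_i]\}$.

| Merge | Set $S$ |
|---|---|
| $[y_i]=[y_j]$ | $\{[y_i],b,[c_i],[z_i]\}$ |
| $[z_i]=[z_j]$ | $\{[y_i],b,[c_i],[z_i]\}$ |
| $[c_i]=[c_j]$ | $\{[y_i],b,[c_i],[z_j]\}$ |

The clusters of each type thus color $H$ properly, and $\kappa\ge3\chi(H)$.

*The lower bound on $\sigma$.* Fix an edge $ij$. We construct two models with binary variables and addition modulo two. Let $U_1$ and $U_2$ be uniform bits on the arcs $c_i\leftrightarrow b$ and $c_i\leftrightarrow y_i$. Let $U_3$ be a Bernoulli$(1/4)$ bit on $z_i\leftrightarrow y_j$. The error terms $N_1,N_2,N_3$ are Bernoulli$(1/4)$, and $E_1,E_2$ are uniform.

| Variable | Model 1, with $y=y_i$ | Model 2, with $y=y_j$ |
|---|---|---|
| $X_{c_i}$ | $U_1+U_2$ | $E_1$ |
| $X_{z_i}$ | $X_{c_i}+N_1$ | $X_{c_i}+U_3$ |
| $X_b$ | $X_{z_i}+U_1$ | $E_2$ |
| $X_y$ | $U_2+N_2$ | $X_b+U_3+N_2$ |
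| $X_a$ | $X_y+N_3$ | $X_y+N_3$ |

Every other observed variable is an independent uniform bit. In both models,
$$X_{c_i},\quad X_b,\quad X_{c_i}+X_{z_i},\quad X_{c_i}+X_{z_i}+X_b+X_y,\quad X_y+X_a$$
are independent Bernoulli variables with parameters $\frac12,\frac12,\frac14,\frac14,\frac14$. They are an invertible linear transformation of the five variables in the table. Hence both observed distributions are positive, and they agree after the coordinates $y_i$ and $y_j$ are exchanged.

Under $\mathrm{do}(x_b)$, however, the event $X_a=x_b$ has probability $1/2$ in Model 1 and $9/16$ in Model 2.

If $y_i$ and $y_j$ lie in the same set $T$, exchanging them is a relabeling of $X_T$. If both are omitted from the collection, the exchange does not affect the retained variables. A sufficient collection can therefore do neither. Color $i$ by the set containing $y_i$, with one extra color for the omitted vertices. This coloring is proper, so $\chi(H)\le\sigma+1$. ∎

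**Proof of Corollary 11.** If $H$ has an edge, both $\sigma$ and $\kappa$ lie between $\chi(H)/2$ and $3\chi(H)$. The graph $\mathcal G_H$ has $3|V(H)|+2$ vertices. The claim follows from Proposition 15 with $\varepsilon/2$. ∎

**Proof of Lemma 13.** *Construction.* Start with $b\to a$. A *signal* is a literal of a variable of $\psi$ or an index in $\{1,\dots,N\}$. For each signal $\lambda$, add a *switch* $s_\lambda$ and a *gate* $g_\lambda$. For each index $i$, add a second gate $t_i$. Their edges are
$$a\leftrightarrow s_\lambda\leftrightarrow g_\lambda\to b,\qquad s_i\leftrightarrow t_i\to b .$$

A *route* is a list $(\Gamma_1,\dots,\Gamma_h)$ of sets of gates. We represent it by new vertices
$$b\leftrightarrow v_1\leftrightarrow\dots\leftrightarrow v_h\leftrightarrow a,$$
where the children of $v_j$ are the gates in $\Gamma_j$. We add the following routes:

- $(\{g_\lambda\},\{g_{\neg\lambda}\})$ for each variable $\lambda$ of $\psi$;
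- $(\{g_i\},\{g_j\})$ for each pair of distinct indices $i,j$;
- the *main route*, which has the set $\{g_\lambda:\lambda\in C\}$ for each clause $C$, and the set $\{t_i,g_{\neg\xi_i}\}$ for each index $i$.

Finally, add vertices $r\to e$. Make $e$ a parent of $b$, of every gate and of every route vertex. Join $r$ by a bidirected arc to every other vertex except $e$. The covariates are $r,e,t_1,\dots,t_N$, and $W$ contains all other vertices.

*Identifiability after clustering.* Consider a clustering that consists of $\{r\}$, $\{e\}$ and a partition of the $t_i$. It is admissible, and the partition into singletons gives $\mathcal G$ itself. Fix disjoint $A,B\subseteq W$, and let $Y=\mathrm{An}(A;B)$ in the clustered graph. Each $t_i$ has $b$ as its only child. Consequently, $[t_i]\in Y$ exactly when $b\in Y$, and membership of the other vertices in $Y$ does not depend on the partition.

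*Case 1: $r\in Y$.* Suppose that some $v\in B$ has a child $v'\in Y$. Then $v'\notin\{r,e\}$, and $D=\{r,v'\}$, $S=\{r,v',v\}$ form a hedge. If there is no such $v$, no vertex of $B$ is an ancestor of $Y$, and there is no hedge. In this case identifiability does not depend on the partition.

*Case 2: $r\notin Y$.* Then no child of $e$ lies in $Y$. Thus $Y=A$, and this set contains only switches and possibly $a$. Call a gate *open* if its vertex in the clustered graph is adjacent to a switch in $A$. Call a route open if each of its sets contains an open gate. We claim that a hedge exists exactly when $a\in A$, $b\in B$ and some route is open.

If these conditions hold, take $D=A$. Let $S$ consist of $A$, $b$, the vertices of the open route and all open gates. This is a hedge.

Conversely, let $(D,S)$ be a hedge. The only directed edge entering $a$ or a switch is $b\to a$. Hence $b\in S$ and $a\in D$, and $b\in B$ because $b\notin Y$. We have $e\notin S$ because $e$ has no bidirected neighbor, and then $r\notin S$ because its only child is $e$.

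Switches have no children, so those in $S$ lie in $D\subseteq A$. Every gate in $S$ has a bidirected neighbor in $S$ and is therefore open. A bidirected path from $b$ to $a$ inside $S$ runs along a whole route. Every vertex of that route has a child in $S$, so the route is open. This proves the claim.

*Upper bound.* Partition the $t_i$ by a coloring with no monochromatic edge. Suppose that some effect is identifiable in $\mathcal G$ but not in the clustered graph. Then Case 2 applies. No route is open in $\mathcal G$, and the main route is open in the clustered graph, since only that route depends on the partition.

Because the other routes are closed, $A$ contains no two switches of complementary literals, and at most one index switch $s_j$. Put
$$J=\{i:s_{\neg\xi_i}\notin A\}.$$
Make $\xi_i$ true exactly for $i\in J$. Make any other variable true exactly when its positive switch is in $A$. Every literal whose switch is in $A$ is then true. As the main route is open, the assignment satisfies $\psi$, so $J$ is an edge.

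For each $i\in J$, the gate $g_{\neg\xi_i}$ is closed, so $t_i$ is open. Thus $t_i$ lies in the cluster of $t_j$ for the unique index switch $s_j\in A$. This makes $J$ monochromatic, a contradiction. With Lemma 5, we obtain $\kappa\le\chi(\psi)+2$.

*Lower bound.* Suppose that one cluster of an admissible clustering contains $\{t_i:i\in J\}$ for an edge $J$. Take a satisfying assignment that witnesses $J$, and fix $j\in J$. Let $B=\{b\}$, and let $A$ consist of $a$, $s_j$ and the switches of the true literals. Case 2 applies.

In $\mathcal G$, the main route is closed at the set $\{t_i,g_{\neg\xi_i}\}$ for any $i\in J\setminus\{j\}$. The other routes are also closed, so the effect is identifiable. Merging $\{t_i:i\in J\}$ opens the main route. By Lemma 5, the resulting hedge survives in the given clustering. An invariant clustering therefore has no monochromatic edge, and $\kappa\ge\chi(\psi)$. ∎

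**Proof of Theorem 12.** The problem lies in $\Sigma_2^p$: we guess an admissible clustering and, for all $A$ and $B$, compare the two graphs using Proposition 2.

For hardness, take an instance $\varphi(x,y)$ of the problem in Proposition 16, and add an unused coordinate to $x$. Call $x\in\mathbb F_2^d$ *refuted* if $x=0$ or if $\varphi(x,y)$ holds for some $y$. Because of the unused coordinate, the instance is positive exactly when some $x$ is not refuted. Let $m\ge\max(d,2)$ be the size of the instance.

We use the small-bias construction of Alon et al. (1992). Let $q$ be a power of two with $2m^2\le q<4m^2$, and put $N=q^2$. For an index $i=(\alpha,\beta)\in\mathbb F_q^2$, define the linear form
$$h_i(x)=\mathrm{Tr}\Big(\beta\sum_{j=1}^d x_j\alpha^{j-1}\Big)\in\mathbb F_2 .$$
The average of $(-1)^{h_i(x)}$ over $i$ equals the fraction of $\alpha$ at which the polynomial vanishes. For $x\ne0$, this is at most $d/q\le1/(2m)$.

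For a set $J$ of indices, let $K_J$ be the subspace of those $x$ for which $h_i(x)$ is the same for all $i\in J$. Declare $J$ an edge if
$$|J|\ge2,\qquad |K_J|\le4m,\qquad\text{and every }x\in K_J\text{ is refuted}.$$
This condition can be verified in polynomial time from a certificate. We compute $K_J$ by Gaussian elimination, and the certificate supplies one $y$ for each nonzero $x\in K_J$. The Cook–Levin construction therefore gives, in polynomial time, a formula $\psi$ with exactly these edges.

Suppose that some $x$ is not refuted, and color $i$ by $h_i(x)$. A monochromatic set $J$ has $x\in K_J$ and is not an edge. Hence $\chi(\psi)\le2$, and Lemma 13 gives $\kappa\le4$.

Suppose instead that every $x$ is refuted. Any coloring with $m$ colors has a class $J$ with $|J|\ge N/m\ge2$. Let $K\subseteq K_J$ be the subspace on which all $h_i$ with $i\in J$ vanish. Its index in $K_J$ is at most two. Averaging $(-1)^{h_i(x)}$ over $x\in K$ gives one if $h_i$ vanishes on $K$ and zero otherwise. Therefore
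$$\frac1m\le\frac{|J|}{N}\le\frac1{|K|}\sum_{x\in K}\frac1N\sum_i(-1)^{h_i(x)}\le\frac1{|K|}+\frac1{2m}.$$
It follows that $|K|\le2m$ and $|K_J|\le4m$, so $J$ is a monochromatic edge. Thus $\kappa\ge\chi(\psi)>m$.

The causal graph has $n\le m^{1/\delta}$ vertices for an absolute constant $\delta>0$, which proves the gap. Padding the instance so that $m\ge k$ proves hardness for every fixed $k\ge4$. ∎

## Appendix C. Auxiliary Results

We use the following published results. The random choice of one label from each list in Lemma 8 is a standard way of applying the first.

**Proposition 14 (Arora et al., 1998; Raz, 1998).** *There is a constant $\gamma>0$ such that, for every integer $\ell\ge1$, a 3-SAT formula of size $m$ can be transformed in time $m^{O(\ell)}$ into a label cover instance with $2^{O(\ell)}$ labels. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $2^{-\gamma\ell}$ of the edges.*

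**Proposition 15 (Zuckerman, 2007).** *For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of a graph with $m$ vertices within a factor $m^{1-\varepsilon}$.*

**Proposition 16 (Wrathall, 1976).** *Given a Boolean formula $\varphi(x,y)$, it is $\Sigma_2^p$-complete to decide whether there is an $x$ such that $\varphi(x,y)$ is false for every $y$.*

## References

N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3), 1992.

T. V. Anand, A. H. Ribeiro, J. Tian and E. Bareinboim. Causal effect identification in cluster DAGs. *AAAI*, 2023.

S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

J. Nykänen, O. Tabell, S. Tikka and J. Karvanen. Invariance of clustering operations in causal effect identification. arXiv:2610.03101, 2026.

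OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

J. Pearl and D. Mackenzie. *The Book of Why*. Basic Books, 2018.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

I. Shpitser. When does the ID algorithm fail? arXiv:2307.03750, 2023.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

O. Tabell, J. Nykänen, S. Tikka and J. Karvanen. Efficient and practical clustering of variables in causal graphs. arXiv:2611.17971, 2026a.

O. Tabell, S. Tikka and J. Karvanen. Clustering and pruning in causal data fusion. *Journal of Machine Learning Research*, 27, 2026b.

S. Tikka, J. Helske and J. Karvanen. Clustering and structural robustness in causal diagrams. *Journal of Machine Learning Research*, 24, 2023.

C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

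C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1), 1976.

K. Xia and E. Bareinboim. Neural causal abstractions. *AAAI*, 2024. Full version arXiv:2401.02602.

C. Yvernes et al. Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396, 2025.

A. Zeng et al. Causal DAG summarization. *Proceedings of the VLDB Endowment*, 18, 2025.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
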